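# LOWER BOUNDS AND NEARLY MATCHING ALGORITHMS FOR THE UNIFORM-BOUND REVERSE SELECTIVE CENTER PROBLEM ON NETWORKS CLOSE TO TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reverse selective center location problem under the sum-type Hamming distance with uniform modification bounds. The network has $n$ vertices and becomes a forest when the facility and a fixed number $f$ of further vertices are deleted. We prove two lower bounds with exponent $3f+2$. First, an $O(n^{3f+2-\varepsilon})$ time algorithm would solve Max-SAT with clauses of unrestricted width exponentially faster than exhaustive search. Second, without any hypothesis, there are networks on which every dynamic program that is a $(\min,+)$-circuit in the costs needs $\Omega((n/\log n)^{3f+2})$ operations. For integer data, we solve the objective-bounded problem in $O(n^{3f+2+4/(3f+6)}\log^2 n)$ time. The gap between the exponents thus tends to zero as $f$ grows.

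**Keywords:** Center Location Problems, Reverse Optimization, Hamming Distance, Feedback Vertex Set, Lower Bounds.

**MSC:** 90C27; 90B80; 90C35; 68Q17.

## 1. INTRODUCTION

A facility that has been built can seldom be moved, but the network around it can often be improved. The reverse selective center problem asks which edges should be shortened to bring a given set of customers close to a given facility. It has two forms:

a) *Budget-constrained:* minimize the largest distance to a customer within a given budget.

b) *Objective-bounded:* bring all customers within a given distance at minimum cost.

In 1994, Berman et al. [3] showed that the reverse 1-center problem with linear costs is $\mathcal{NP}$-hard on general graphs. Polynomial algorithms for trees were given by Zhang et al. [15] and Nguyen [10]. Under the sum-type Hamming distance, each modified edge incurs a fixed cost. For this model, Zhang et al. [14] proved logarithmic hardness of approximation on general networks, and Tayyebi and Aman [12] solved special cases of the related reverse shortest path problem on trees. In 2017, Etemad and Alizadeh [4] showed that the selective problem is $\mathcal{NP}$-hard on trees. They stated an $O(n^2)$ bound for trees with uniform modification bounds, and proposed cycles, wheels, unicyclic graphs and cacti for further study.

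In this paper, we determine how far the uniform-bound result can be carried beyond trees. Let $f$ be the number of vertices, besides the facility, whose deletion leaves a forest. We prove lower bounds with exponent $3f+2$. One holds for all algorithms under a hypothesis on Max-SAT (Theorem 3.5). The other holds unconditionally for pure dynamic programs (Theorem 3.6). We also give an algorithm with exponent $3f+2+4/(3f+6)$ for integer data (Theorem 4.4). Under the hypothesis, each additional vertex therefore costs essentially a factor $n^3$. The case $f=0$ gives an almost quadratic lower bound on trees with several facilities. We know of no earlier bounds for this problem in terms of $f$.

The closest lower bounds known to us are those of Katsikarelis et al. [8] for the $(k,r)$-center problem. They encode choices as distances to the vertices of a small separator, but do not determine the constant in the exponent. Storing choices in the digits of one number and reading them through thresholds appears in the scheduling reduction of Heeger and Hermelin [5]. We also use the split-and-list method of Williams [13] and the exchange argument for $(\min,+)$-circuits of Jerrum and Snir [6] and Jukna [7]. Korhonen [9] proved circuit bounds in terms of treewidth for the independent set problem. Our algorithm combines Monge searching [1] with tabulation of small pieces [2].

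Section 2 fixes the model. Section 3 contains the lower bounds, Section 4 the algorithms, and Section 5 the conclusion.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $G=(V,E)$ be a connected simple network with $n$ vertices, a facility $s$ and customers $\mathcal V_c\subseteq V$. All data are integers. Each edge has a length $\ell(e)\geqslant\rho$ and a cost $c(e)\geqslant0$, where $\rho\geqslant1$ is the uniform modification bound. Lengthening an edge never helps, and a modified edge can be shortened by the full amount $\rho$ at no extra cost. A solution is therefore a set $S\subseteq E$ of shortened edges, with cost $c(S)$. We write $\ell_S$ for the new lengths and $\operatorname{dist}_S$ for the new distances.

Given $\lambda$, the set $S$ is *feasible* if $\operatorname{dist}_S(s,v)\leqslant\lambda$ for all $v\in\mathcal V_c$. In the notation of [4], $\mathrm{RSCP_{o-b}}$ minimizes $c(S)$ over the feasible sets, and $\mathrm{RSCP_{b-c}}$ minimizes $\lambda$ subject to $c(S)\leqslant\mathcal B$. In their common *decision version*, both $\lambda$ and $\mathcal B$ are given.

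**Definition 2.1.** *The feedback number of $(G,s)$ is the least size of a set $X\subseteq V\setminus\{s\}$ such that $G-s-X$ is a forest.*

Trees and cycles have feedback number $0$. Unicyclic graphs and wheels have feedback number at most $1$. Throughout, $f$ is fixed, hidden constants may depend on $f$, and arithmetic operations take unit time.

Our conditional bound uses the following assumption.

**Hypothesis 2.2.** *There is no $\delta>0$ such that Max-SAT with $\nu$ variables and $d$ clauses of unrestricted width can be solved in $2^{(1-\delta)\nu}(\nu+d)^{O(1)}$ time.*

It is implied by the same statement for CNF-SAT. Subexponential algorithms for clauses of *fixed* width were announced in 2026 (see [11]). We use neither the Exponential Time Hypothesis nor its strong form for fixed width.

For the unconditional bound, fix all data except the costs. A *pure dynamic program* is a circuit with binary $\min$ and $+$ gates whose inputs are the costs $c(e)$ and nonnegative constants. It must output the optimal value of $\mathrm{RSCP_{o-b}}$ for every cost vector. The circuit may depend arbitrarily on the fixed data.

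**Remark 2.3.** We do not rely on the successive-cut algorithms of [4], because they can miss the optimum. Take edges $sv,vz_1,vz_2$ with lengths $2,3,2$ and costs $3,2,2$, customers $z_1,z_2$, and $\rho=2$, $\lambda=3$. Algorithm 2 of [4] pays for $vz_1$ and then for $vz_2$, in total $4$, whereas $\{sv\}$ is feasible at cost $3$. The $O(n^2)$ bound for $\mathrm{RSCP_{o-b}}$ on trees is nevertheless true (Theorem 4.2).

## 3. LOWER BOUNDS FOR THE RSCP MODELS

We build one family of instances and derive both bounds from it. Each of the $f$ special vertices stores three base-$N$ digits in its distance from $s$. One vertex of the forest stores two more.

### 3.1. Auxiliary networks

A *scheme* is a connected graph containing $s$, with two kinds of connections:

(i) *Arcs* are directed, may be parallel, and may have negative length. Some arcs have a nonnegative integer *price*. Buying such an arc lowers its length by $\rho$.

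(ii) *Links* are undirected, have nonnegative length, and cannot be bought.

Some vertices have *deadlines*. Lengths and deadlines are multiples of $1/2$. We require an integer height function $\operatorname{ht}\geqslant0$ with $\operatorname{ht}(s)=0$ that strictly increases along arcs and is constant on links.

For a given purchase, $p(v)$ is the length of a shortest walk from $s$ to $v$ that respects the directions, or $\infty$ if there is none. The purchase is feasible if no $p(v)$ exceeds the deadline of $v$.

**Lemma 3.1.** *A scheme can be converted in linear time into an $\mathrm{RSCP_{o-b}}$ instance with $\mathcal V_c=V$ by subdividing arcs and attaching pendant vertices. Each priced arc corresponds to one edge whose cost is its price. The remaining, auxiliary, edges have cost $0$. A purchase is feasible if and only if its edges together with all auxiliary edges form a feasible set.*

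*Proof.* Double $\rho$ and all lengths and deadlines to make them integers. Choose $\Lambda$ larger than the sum of the absolute values of all lengths and deadlines, plus $\rho$ for each arc.

A link becomes an edge of the same nominal length. An arc $uv$ of length $t$ becomes a path of two edges, with nominal lengths $\Lambda(\operatorname{ht}(v)-\operatorname{ht}(u))+t$ and $0$. If the arc is priced, the first edge carries its price. A priced edge has its nominal length. An auxiliary edge has its nominal length plus $\rho$, so it attains the nominal length when shortened.

Let $\lambda$ be $\Lambda(1+\max\operatorname{ht})$ plus the total length of these edges. All vertices so far are then within distance $\lambda$ of $s$. To each vertex $v$ with deadline $\alpha$, attach a pendant auxiliary edge of nominal length $\lambda-\Lambda\operatorname{ht}(v)-\alpha$.

Shorten all auxiliary edges. The pendant vertex at $v$ is within distance $\lambda$ if and only if some simple $s$–$v$ path has length at most $\Lambda\operatorname{ht}(v)+\alpha$. A path that traverses an arc backwards gains at least $2\Lambda$ from the heights and is too long. Any other path has length $\Lambda\operatorname{ht}(v)$ plus its length in the scheme. □

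Our basic component is a *table*. It has an input vertex $u$ and possibly an output vertex $z$. It offers $t\leqslant\rho$ *options* with integer thresholds $\alpha_1<\dots<\alpha_t$ and positive prices. Some options are declared *helpful*. Put $\pi_i=(\alpha_i+i)/2$ and add vertices $y_1,\dots,y_t,w,o$ with:

- links $y_iy_{i+1}$ of length $\pi_{i+1}-\pi_i$;
- unpriced arcs $u\to y_t$ of length $-\pi_t$ and $w\to y_1$ of length $\pi_1$;
- unpriced arcs $o\to w$ and, if $z$ exists, $o\to z$, both of length $0$;
- for option $i$, a priced arc from $s$ of length $\rho+1-i$, which enters $o$ if the option is helpful and $w$ otherwise;
- deadlines $0$ at $w$ and $\pi_i-i$ at $y_i$.

**Lemma 3.2.** *The deadlines of a table are met if and only if some option is bought and $p(u)$ is at most the threshold of the highest bought option. The table provides a walk of length at most $0$ to $z$ if and only if a helpful option is bought.*

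*Proof.* An option arc has length at most $0$ exactly when it is bought. This gives the second claim, and shows that $w$ meets its deadline exactly when some option is bought. If $i^*$ is the highest bought option, then $p(w)=1-i^*$. We have
$$p(y_i)=\min\{p(u)-\pi_i,\ p(w)+\pi_i\}.$$
So $y_i$ meets its deadline if and only if $p(u)\leqslant\alpha_i$ or $i<i^*$. This holds for all $i$ exactly when $p(u)\leqslant\alpha_{i^*}$. □

### 3.2. The construction

Let $q=3f+2$, $N\geqslant2$ and $[N]=\{0,\dots,N-1\}$. We are given a finite alphabet $\Sigma$ and words $\omega_{h,a}\in\Sigma^d$ for $1\leqslant h\leqslant q-1$ and $a\in[N]$.

A *check* is a pair $C=(k,\sigma)$ with $1\leqslant k\leqslant d$ and $\sigma\in\Sigma^{q-1}$. There are $D=d|\Sigma|^{q-1}$ checks. We are also given a bit $\beta_C(b)$ for each check $C$ and each $b\in[N]$.

The check $(k,\sigma)$ is *active* for $\mathbf a\in[N]^{q-1}$ if $\omega_{h,a_h}[k]=\sigma_h$ for all $h$. For each $k$, exactly one check is active. Define
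$$\operatorname{val}(\mathbf a,b)=\sum_{C\text{ active for }\mathbf a}\beta_C(b).$$

We build a scheme that minimizes this function. Set $\rho=N^2$ and
$$\varphi_0=1,\qquad\varphi_1=N+1,\qquad\varphi_2=N^2+N+1,$$
$$g_C(i)=2i+1+\beta_C(i),\qquad\Gamma(b)=d(2b+1)+\sum_C\sum_{i<b}g_C(i).$$
Both $g_C$ and $\Gamma$ are positive and strictly increasing.

Every price has the form $M\cdot\text{major}+\text{minor}$, where $M$ exceeds the sum of all minor prices. Prices below are major unless stated otherwise. A *bundle* consists of $N$ parallel arcs indexed by $\xi\in[N]$. A *chain* consists of arcs in series.

The scheme has *registers* $r_1,\dots,r_f$, a *hub* $r_0$, and a vertex $z_C$ with deadline $0$ for each check $C$. Within each part below, the pieces are joined in series in the order listed.

**(a) Register writers.** For $1\leqslant i\leqslant f$, join $s$ to $r_i$ by:

- a bundle with lengths $\rho+\xi N$ and prices $D\varphi_1(N-1-\xi)$;
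- a chain of $N-1$ arcs of length $\rho$ and price $D\varphi_2$;
- a bundle with lengths $\rho+\xi$ and prices $D\varphi_0(N-1-\xi)$.

**(b) Register readers.** For each register $r_i$, each $j\in\{0,1,2\}$ and each check $C=(k,\sigma)$, put $h=3i-2+j$. Start from $r_i$ with the following prefix:

- for $j=2$, nothing;
- for $j=1$, a chain of $N-1$ arcs of length $0$ and price $N$;
- for $j=0$, a bundle with lengths $\rho-\xi N$ and prices $\xi N$, then a chain of $N-1$ arcs of length $0$ and price $N^2$.

The end of the prefix is the input of a table with output $z_C$. Its option $a\in[N]$ has threshold $(a+1)N^j-1$ and price $a+1$. It is helpful if and only if $\omega_{h,a}[k]\ne\sigma_h$.

**(c) Hub writer.** Join $s$ to $r_0$ by a bundle with lengths $\rho+\xi$ and prices $D(N-1-\xi)$, then a chain of $N-1$ arcs of length $\rho$ and price $DN+1$.

**(d) Hub readers.** For each check $C=(k,\sigma)$, start from $r_0$ with a chain of *counter arcs* $e(C,0),\dots,e(C,N-1)$. The arc $e(C,i)$ has length $0$, major price $N$ and minor price $g_C(i)$.

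The end of the chain is the input of a table with output $z_C$ and $2N\leqslant\rho$ options $(a',\eta)\in[N]\times\{0,1\}$. Option $(a',\eta)$ has threshold $a'-\eta\rho$ and price $N+1+a'-\eta N$. It is helpful if and only if $\eta=1$ or $\omega_{q-1,a'}[k]\ne\sigma_{q-1}$.

**(e) Balancer.** Add a table with input $r_0$, no output and no helpful option. Its option $b'\in[N]$ has threshold $(b'+1)\rho-1$, major price $b'+1$ and minor price $\Gamma(N-1)-\Gamma(b')$.

Contracting the links leaves an acyclic digraph in which no arc enters $s$, so heights exist.

**Lemma 3.3.** *The resulting network has $\Theta(DN)$ vertices and feedback number at most $f$. Its data are bounded by a polynomial in $DN$.*

*Proof.* The size and the data bounds follow from the construction. Delete $s,r_1,\dots,r_f$ from the scheme. This removes all bundles. The register writers become isolated paths, and each register reader becomes a path hanging from its vertex $z_C$. Each $z_C$ is joined to $r_0$ by exactly one path, its hub reader. The hub writer and the balancer become paths hanging from $r_0$. This is a forest. The subdivisions and pendant edges of Lemma 3.1 create no cycle avoiding the deleted vertices. □

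Define
$$\Phi(x)=x+\lfloor x/N\rfloor+\lfloor x/N^2\rfloor,\qquad\Phi^*=\Phi(N^3-1),$$
$$K=fD(\Phi^*+3)+D(N^2+N)+N,$$
$$Q(\mathbf a,b)=\{e(C,i):\ i<b,\text{ or }i=b\text{ and }C\text{ is active for }\mathbf a\}.$$

**Lemma 3.4.** *The optimal value of the scheme is $MK+\Gamma(N-1)+\min\operatorname{val}$. The sets of counter arcs bought in optimal purchases are exactly the sets $Q(\mathbf a,b)$ for which $(\mathbf a,b)$ minimizes $\operatorname{val}$.*

*Proof.* Fix a feasible purchase. We first show that its major cost is at least $K$.

*Registers.* Let $x=p(r_i)$. A shortest walk through the writer has $N+1$ arcs. Suppose it uses the bundle arcs $\xi_1$ and $\xi_0$, in this order, and that $\xi_2$ of its arcs are not bought. Then $x=\xi_2N^2+\xi_1N+\xi_0$ and $\Phi(x)=\sum_j\varphi_j\xi_j$. The prices on the walk add up to
$$D(\Phi^*-\varphi_1\xi_1-\varphi_0\xi_0),$$
and none exceeds $D\varphi_2$. So the writer costs at least $D(\Phi^*-\Phi(x))$.

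Consider a reader of $r_i$ with index $j$, and let $x-\Delta$ be the value of $p$ at the input of its table. Then $\Delta$ is a multiple of $N^{j+1}$, and the prefix costs at least $\Delta/N^j$. This also holds when the shortest walk uses an unbought bundle arc, since that arc has positive length. By Lemma 3.2, the highest bought option $a$ satisfies
$$a\geqslant\lfloor x/N^j\rfloor-\Delta/N^j.$$
Thus the reader costs at least $\lfloor x/N^j\rfloor+1$. In case of equality, only one option is bought, namely $a=\lfloor x/N^j\rfloor\bmod N$. The writer and the $3D$ readers together cost at least $D(\Phi^*+3)$.

*Hub.* Write $p(r_0)=b\rho+a$, where $a\in[N]$ is the bundle arc on a shortest walk and $b$ is the number of unbought arcs on it. No price in the hub writer exceeds $DN+1$. As above, the writer costs at least
$$D(N^2-1-bN-a)+N-1-b.$$
The balancer forces $b\in[N]$ and costs at least $b+1$. In case of equality, it buys only option $b$.

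Suppose a hub reader buys $\kappa$ counter arcs and has highest bought option $(a',\eta)$. Lemma 3.2 gives $(\kappa-b-\eta)\rho\geqslant a-a'$. Hence $\kappa\geqslant b+\eta$, and $a'\geqslant a$ if $\kappa=b+\eta$. The reader costs at least
$$(bN+a+N+1)+(\kappa-b-\eta)N+(a'-a)\ \geqslant\ bN+a+N+1.$$
In case of equality, only one option is bought, $a'=a$ and $\kappa=b+\eta$. Parts (c)–(e) together cost at least $D(N^2+N)+N$. This proves the bound $K$.

*Minor cost.* Suppose the major cost equals $K$, so that all the inequalities above are tight. Let $a_{3i-2+j}=\lfloor p(r_i)/N^j\rfloor\bmod N$ and $a_{q-1}=a$. Let $(a,\eta_C)$ be the option bought by the hub reader of $C$.

If $C$ is active for $\mathbf a$, no register reader buys a helpful option for $z_C$, and $(a,0)$ is not helpful. The deadline of $z_C$ then forces $\eta_C=1$. Since $g_C$ is increasing, the minor cost is at least
$$\sum_C\sum_{i<b}g_C(i)+\sum_{C\text{ active}}g_C(b)+\Gamma(N-1)-\Gamma(b)=\Gamma(N-1)+\operatorname{val}(\mathbf a,b).$$
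Since $g_C$ is positive and strictly increasing, equality holds exactly when the bought counter arcs form $Q(\mathbf a,b)$.

*Attainment.* Given $(\mathbf a,b)$, make the following purchase.

- In each writer, buy one arc per bundle and the appropriate number of chain arcs, so that $p(r_i)=\sum_ja_{3i-2+j}N^j$ and $p(r_0)=b\rho+a_{q-1}$.
- In each register reader, use the prefix to subtract the digits above position $j$, and buy the option equal to digit $j$.
- Buy the arcs of $Q(\mathbf a,b)$ and option $b$ of the balancer.
- In the hub reader of $C$, buy $(a_{q-1},1)$ if $C$ is active and $(a_{q-1},0)$ otherwise.

All table deadlines are met, and all the inequalities above are tight. An active check receives a helpful option with $\eta=1$. An inactive check disagrees with some word $\omega_{h,a_h}$, so it also receives a helpful option. The purchase is therefore feasible. By the choice of $M$, every optimal purchase has major cost $K$, and the lemma follows. □

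### 3.3. The bound for arbitrary algorithms

**Theorem 3.5.** *Fix $f\geqslant0$ and $0<\varepsilon<1$. Under Hypothesis 2.2, the decision version cannot be solved in $O(n^{3f+2-\varepsilon})$ time on networks of feedback number at most $f$. Hence neither can $\mathrm{RSCP_{o-b}}$ or $\mathrm{RSCP_{b-c}}$. This holds even if $\mathcal V_c=V$ and all data are positive integers bounded by a polynomial in $n$.*

*Proof.* Take a formula with $d$ clauses and $\nu$ variables, padded so that $q$ divides $\nu$. Split the variables into $q$ equal blocks, each with $N=2^{\nu/q}$ assignments.

Let $\Sigma=\{0,1\}$. Put $\omega_{h,a}[k]=1$ if and only if assignment $a$ of block $h$ satisfies no literal of clause $k$. Put $\beta_{(k,\sigma)}(b)=1$ if and only if $\sigma=(1,\dots,1)$ and assignment $b$ of the last block satisfies no literal of clause $k$. Then $\operatorname{val}(\mathbf a,b)$ is the number of unsatisfied clauses.

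By Lemmas 3.1, 3.3 and 3.4, its minimum is found from $d+1$ decision instances with $n=O(dN)$. To make the costs positive, replace $c(e)$ by $(|E|+1)c(e)+1$ and $\mathcal B$ by $(|E|+1)\mathcal B+|E|$. An $O(n^{q-\varepsilon})$ algorithm would thus solve Max-SAT in $2^{(1-\varepsilon/q)\nu}(\nu+d)^{O(1)}$ time. □

For $f=0$, the constructed graph $G-s$ is a tree. Splitting $s$ into one leaf per incident edge gives a tree with several facilities, where each customer uses the nearest one. Under Hypothesis 2.2, that problem therefore has no $O(n^{2-\varepsilon})$ time algorithm.

### 3.4. The bound for pure dynamic programs

**Theorem 3.6.** *For every fixed $f\geqslant0$ and infinitely many $n$, there is an $n$-vertex instance of feedback number at most $f$ for which every pure dynamic program has $\Omega((n/\log n)^{3f+2})$ gates.*

*Proof.* Let $|\Sigma|=64$, $d\geqslant3$ and $N=2^d$. At most $2^d\cdot64^{2d/3}=64^d/N$ words agree with a given word in $d/3$ or more positions. We can therefore greedily choose $N$ words that pairwise agree in fewer than $d/3$ positions. Use them as $\omega_{h,0},\dots,\omega_{h,N-1}$ for every $h$, and set all $\beta_C(b)=0$.

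The network has $n=\Theta(N\log N)$ vertices. Let $c^*$ be the cost vector of the construction. Below, "optimal" refers to $c^*$. Every pair $(\mathbf a,b)$ minimizes $\operatorname{val}$.

Call the edges of the arcs $e(C,i)$ the *level-$i$ edges*. By Lemmas 3.1 and 3.4, the level edges of any optimal set form some $Q(\mathbf a,b)$. Such a set has $D\geqslant64d$ edges on each level below $b$, has $d$ edges on level $b$, and has none above. For each $(\mathbf a,b)$, choose an inclusion-minimal optimal set $S(\mathbf a,b)$ with level edges $Q(\mathbf a,b)$. This is possible because level edges have positive cost, so passing to an optimal subset keeps them. The chosen set is also inclusion-minimal among feasible sets.

Fix a pure dynamic program. Unfold it from the output into a tree, keeping both inputs of each $+$ gate and one input of each $\min$ gate. The leaves of such an *unfolding* give a multiset of edges, which we call *produced*. The output is the minimum, over all unfoldings, of the sum of the leaves. We need two facts.

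(i) *The support of a produced multiset is feasible.* Give cost $0$ to the support and a sufficiently large cost to all other edges. The output is then below that large cost, so the support contains a feasible set.

(ii) *Every inclusion-minimal feasible set $S$ is produced.* Give cost $1$ to $S$ and cost $|S|+1$ to all other edges. The optimum is $|S|$. An unfolding that attains it has its support inside $S$. By (i), the support equals $S$, and so all multiplicities are $1$.

Fix an unfolding for each $S(\mathbf a,b)$. Starting at the root, repeatedly move to a child with the most level-$b$ leaves, until at most $2d/3$ remain. More than $d/3\geqslant1$ remain at that point, so we have reached a gate. Assign this gate to $(\mathbf a,b)$.

Suppose $(\mathbf a,b)$ and $(\mathbf a',b')$, with $b\leqslant b'$, receive the same gate. Let $S,S'$ be their sets, and let $P,P'$ be the parts below that gate. Exchanging the two subtrees shows that
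$$H=S-P+P'\qquad\text{and}\qquad H'=S'-P'+P$$
are produced. Their costs add up to twice the optimum. By (i), both supports are optimal, and no level edge is repeated in $H$.

If $b<b'$, the number of level-$b'$ edges in $H$ lies in $(d/3,2d/3]$. No optimal set has such a count, so $b=b'$. The number of level-$b$ edges in $H$ now lies in $(2d/3,4d/3)$ and must equal $d$. Hence the level edges of $H$ form $Q(\mathbf a'',b)$ for some $\mathbf a''$.

At least $d/3$ of these level-$b$ edges come from $S$. Their checks are active for both $\mathbf a$ and $\mathbf a''$ and have distinct positions $k$. So $\omega_{h,a_h}$ and $\omega_{h,a''_h}$ agree in at least $d/3$ positions for every $h$, which gives $\mathbf a=\mathbf a''$. The edges of $P'$ give $\mathbf a'=\mathbf a''$ in the same way.

The assignment is therefore injective, and the circuit has at least $N^q$ gates. □

## 4. ALGORITHMS FOR THE RSCP MODELS

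### 4.1. Reduction to a problem on a forest

Replace $\ell(e)$, $\rho$ and $\lambda$ by $n\ell(e)+1$, $n\rho$ and $n\lambda+n-1$. This preserves the feasible sets and makes all shortened lengths positive. Find a set $X$ as in Definition 2.1 by enumeration, in $O(n^{f+1})$ time.

Split each $w\in X\cup\{s\}$ into leaves, one per incident edge, called the *ports* of $w$. The result is a forest $F$ with $O(n)$ vertices. Put $\Omega=c(E)+1$. By inserting dummy edges of length $0$ and cost $\Omega$, we make every tree rooted, with at most two children per vertex and with all ports as leaves. We write $\ell(u,v)$ for path lengths in $F$.

A *guess* specifies three things for each $w\in X$:

- a port of $w$, called its *exit*;
- a port in the same tree, belonging to another vertex $w'\in X\cup\{s\}$;
- a number $k$ of shortened edges on the path between these two ports.

The map $w\mapsto w'$ must have no cycle. Put $x_s=0$, and let $x_w$ be $x_{w'}$ plus the length of that path minus $k\rho$. Discard the guess if $x_w>\lambda$ for a customer $w\in X$. There are $O(n^{3f})$ guesses.

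The exit of $w$ receives deadline $x_w$. Every other port $j$ of a vertex $w\in X\cup\{s\}$ is a *source* with release value $x_j=x_w$. Customers outside $X\cup\{s\}$ receive deadline $\lambda$. The *forest problem* asks for a cheapest set $S$ of non-dummy edges such that every vertex $v$ with a deadline has a source $j$ for which $x_j+\ell_S(j,v)$ meets that deadline.

**Lemma 4.1.** *The optimum of $\mathrm{RSCP_{o-b}}$ is the minimum of the forest optima over all guesses.*

*Proof.* Take an optimal $S$ and a shortest-path tree for $\ell_S$. For $w\in X$, guess the part of its tree path that starts at the preceding vertex of $X\cup\{s\}$. Then $x_w=\operatorname{dist}_S(s,w)$. Tree paths enter $w$ through its exit and leave through sources, so $S$ solves the forest problem.

Conversely, let $S$ solve the forest problem for some guess. Lengths are positive, so the exit of $w$ is served by a source with release value less than $x_w$. Induction in the order of these values gives $\operatorname{dist}_S(s,w)\leqslant x_w$. Hence all customers are within distance $\lambda$. □

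### 4.2. A pure dynamic program

Let $T_v$ be the subtree rooted at $v$. Put $\chi_v(x)=\Omega$ if $v$ has a deadline smaller than $x$, and $\chi_v(x)=0$ otherwise. For a source $j$, let
$$x_j(v,k)=x_j+\ell(j,v)-k\rho,$$
where $k$ ranges from $0$ to the number of edges between $j$ and $v$.

Assigning each vertex to a nearest source along a shortest-path forest partitions a tree into connected regions. We minimize over all partitions into connected regions, each of which is served by one of its sources or is a single unserved vertex. Every missed deadline is charged $\Omega$. A value below $\Omega$ is then the forest optimum, and any other value means infeasibility.

We use three quantities:

- $A(v)$ is the best value for $T_v$ alone.
- $B_v(x)$ is the best value for $T_v$ and its parent edge $e$, when the parent offers service with release value $x$.
- $U_j(v,k)$ is the best value for $T_v$ when the source $j\in T_v$ serves $v$ along a path with exactly $k$ shortened edges.

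Distinguishing the region that contains $v$ gives the following recurrences. Sums range over the children $u$ of $v$, and $x_\eta=x+\ell(e)-\eta\rho$.

$$B_v(x)=\min\Big\{A(v),\ \min_{\eta\in\{0,1\}}\Big[\eta c(e)+\chi_v(x_\eta)+\sum_uB_u(x_\eta)\Big]\Big\},\tag{1}$$

$$U_j(v,k)=\min\{U_j(u,k),\ c(uv)+U_j(u,k-1)\}+\chi_v(x_j(v,k))+B_{u'}(x_j(v,k)),\tag{2}$$

$$A(v)=\min\Big\{\chi_v(\infty)+\sum_uA(u),\ \min_{j,k}U_j(v,k)\Big\}.\tag{3}$$

In (2), $u$ is the child towards $j$ and $u'$ is the other child, whose term is omitted if it does not exist. We set $U_j(j,0)=0$ and treat values outside the range of $k$ as $\infty$. By induction, each $B_v$ is nondecreasing.

The function $B_v$ is needed only at the arguments $x_j(\operatorname{parent}(v),k)$ with $j\notin T_v$. Each vertex thus takes $O(n)$ operations per source in its tree, and each guess takes $O(n^3)$ operations. The guesses and deadline tests do not depend on the costs. Reading $\Omega$ as $\infty$ and dropping infinite terms therefore yields a circuit. If $G$ is a tree, then $X=\emptyset$ and each tree of $F$ has one source. We obtain

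**Theorem 4.2.** *Every feasible $\mathrm{RSCP_{o-b}}$ instance of feedback number at most $f$ has a pure dynamic program with $O(n^{3f+3})$ gates. On trees, the problem is solvable in $O(n^2)$ time.*

### 4.3. A faster algorithm

Fix an integer $1\leqslant m\leqslant n$ and a guess. A vertex $v$ is *heavy* if $T_v$ has more than $m$ vertices or contains an exit. Otherwise it is *light*. A heavy vertex is a *junction* if it is a root or does not have exactly one heavy child. There are $O(n/m)$ junctions.

The other heavy vertices form paths. Cut these greedily into $O(n/m)$ *corridors*, each having at most $2m+1$ vertices when its hanging light subtrees are included.

Let $v_1,\dots,v_t$ be a corridor, listed downwards. Let $v_0$ be the parent of $v_1$ and $v_{t+1}$ the heavy child of $v_t$. For $1\leqslant i\leqslant t$, put
$$\tau_i(x)=\chi_{v_i}(x)+B_u(x),$$
where $u$ is the light child of $v_i$, and the second term is omitted if there is none. Each $\tau_i$ is nondecreasing.

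For a walk from $v_a$ to $v_b$, in either direction, whose vertices after $v_a$ lie in the corridor, define
$$W_{a,b}(x,k)=\min_{|S|=k}\Big[c(S)+\sum_i\tau_i\big(x+\ell_S(v_a,v_i)\big)\Big],\qquad W_{a,b}(x)=\min_kW_{a,b}(x,k).$$
Here $S$ ranges over sets of edges of the walk, and $i$ ranges over its vertices other than $v_a$. An empty minimum is $\infty$.

Unrolling (1) gives, for $0\leqslant a\leqslant t$,
$$B_{v_{a+1}}(x)=\min\Big\{\min_{a\leqslant b\leqslant t}\big[W_{a,b}(x)+A(v_{b+1})\big],\ \min_k\big[W_{a,t}(x,k)+B_{v_{t+1}}(x+\ell(v_a,v_t)-k\rho)\big]\Big\}.\tag{4}$$
Unrolling (2) gives, for $j\in T_{v_a}$ and $1\leqslant b<a\leqslant t+1$,
$$U_j(v_b,k')=\min_k\big[U_j(v_a,k)+W_{a,b}(x_j(v_a,k),k'-k)\big].\tag{5}$$

A matrix $Y$ is *Monge* if $Y[i,j]+Y[i',j']\leqslant Y[i,j']+Y[i',j]$ whenever $i<i'$ and $j<j'$.

**Lemma 4.3.** *Fix $x$, $a$ and a direction. For each $b$, the matrix $Y_1[k,k']=W_{a,b}(x-k\rho,k'-k)$ is Monge. The matrix $Y_2[k,r]=W_{a,a\pm r}(x-k\rho)$, where the sign is the chosen direction, is also Monge.*

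*Proof.* Describe a choice of edges by a sequence $\kappa_0=k,\kappa_1,\dots$, which increases by $1$ at each shortened edge and is otherwise constant. Its value is a sum of functions of the individual $\kappa_i$. The pointwise minimum and maximum of two such sequences of equal length again have increments in $\{0,1\}$, and they have the same total value. This proves the claim for $Y_1$.

For $Y_2$, let $k_1<k_2$ and $r_1<r_2$. Take a sequence $\kappa$ from $k_1$ with $r_2$ steps, and a sequence from $k_2$ with $r_1$ steps. Form their minimum and maximum on the first $r_1$ steps. Extend the maximum by the remaining increments of $\kappa$. This extension pays the same edge costs as $\kappa$ and never lies below it, so it pays no larger values $\tau_i$. We obtain sequences for $Y_2[k_1,r_1]$ and $Y_2[k_2,r_2]$ of no larger total value. □

The Monge property survives transposition and the addition of row or column terms. If every row has a finite entry, the positions of the leftmost row minima are monotone. Recursion on the middle row then finds all row minima of an $O(n)\times O(n)$ matrix from $O(n\log n)$ entries. The finiteness condition holds in (4) and (5), because $\Omega$ is finite.

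For one source $j$ and one index $a$, we can therefore compute each of the following from $O(n\log n)$ values of $W$:

- $B_{v_{a+1}}(x_j(v_a,k))$ for all $k$, if $j\notin T_{v_{a+1}}$, using (4) with $Y_1$ and $Y_2$;
- $U_j(v_1,k')$ for all $k'$, if $j\in T_{v_a}$, using (5) with $Y_1$;
- $\min_{k'}U_j(v_b,k')$ for all $1\leqslant b<a$, if $j\in T_{v_a}$, using (5) with $Y_2$.

Say that a source *enters at* $v_a$ if $a\leqslant t$ and it lies in the light subtree at $v_a$, or if $a=t+1$ and it lies in $T_{v_{t+1}}$.

**Procedure Cor** (computes $A,B,U$ at $v_1$ from their values at $v_{t+1}$)

**Step 1.** For $a=t+1,t,\dots,1$, perform Steps 2–4.

**Step 2.** If $a\leqslant t$, compute $U_j(v_a,\cdot)$ by (4) and (2) for every source $j$ entering at $v_a$.

**Step 3.** For every source $j$ entering at $v_a$, compute $U_j(v_1,\cdot)$ and the values $\min_{k'}U_j(v_b,k')$ for $1\leqslant b<a$.

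**Step 4.** If $a\leqslant t$, compute $A(v_a)$ by (3).

**Step 5.** After the loop, compute $B_{v_1}(x_j(v_0,\cdot))$ by (4) for every source $j\notin T_{v_1}$ of the tree.

Step 2 uses only $A(v_{a+1}),\dots,A(v_{t+1})$ among the corridor's $A$-values, and these are already known. When Step 4 is reached, all sources in $T_{v_a}$ have been handled. Each source takes part in a constant number of matrix searches. The procedure thus needs $O(n^2\log n)$ look-ups of $W$ and of values at light vertices. A junction is processed directly by (1)–(3) with $O(n^2)$ look-ups.

It remains to prepare the look-ups, once for all guesses. Each requested value belongs to a *piece* with $O(m)$ vertices. A piece is either a subtree with its parent edge, or an oriented ancestor–descendant path with the subtrees hanging from its inner vertices. There are $O(nm)$ pieces. The subtrees in a requested piece contain no exit, so we tabulate each piece with all ports in its subtrees as sources.

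Inside a piece, the guess and the argument $x$ matter only through tests of the forms
$$x_w+\ell(j,z)-k\rho\leqslant\lambda\qquad\text{and}\qquad x+\ell(v,z)-k\rho\leqslant\lambda.$$
Here $j$ is a port of $w$ in the piece, $z$ is a customer in the piece, $v$ is its starting vertex, and $k=O(m)$. These tests split the range of each $x_w$ into $O(m^3)$ intervals, and the range of $x$ into $O(m^2)$ intervals.

For each of the $O(m^{3f})$ combinations of intervals for $(x_w)_{w\in X}$, compute $A$ and $U$ in the subtrees in $O(m^3)$ time. Then, for each interval of $x$, compute the required $B$ and $W$ values in $O(m^2)$ time. The total tabulation time is
$$O(nm\cdot m^{3f}\cdot m^4)=O(nm^{3f+5}).$$
A look-up locates its intervals by binary search in $O(\log n)$ time.

**Algorithm 1** (solves the uniform-bound $\mathrm{RSCP_{o-b}}$ model)

**Begin**

**Step 1.** Construct $F$, set $m=\lceil n^{(3f+2)/(3f+6)}\rceil$, and tabulate all pieces.

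**Step 2.** For each guess, process its junctions and corridors from the bottom up. Add the values $A$ of all roots, looking up those of light roots.

**Step 3.** If no sum is below $\Omega$, report infeasibility. Otherwise take the least sum and recover an optimal set from the stored minimizers.

**End**

Correctness follows from Lemma 4.1 and (1)–(5). The running time is
$$O\big(nm^{3f+5}+n^{3f}\cdot(n/m)\cdot n^2\log^2n\big).$$
Substituting the value of $m$ gives

**Theorem 4.4.** *For fixed $f$ and integer data, the uniform-bound $\mathrm{RSCP_{o-b}}$ model under the sum-type Hamming distance can be solved in*
$$O\big(n^{3f+2+\frac4{3f+6}}\log^2n\big)$$
*time on networks of feedback number at most $f$. The $\mathrm{RSCP_{b-c}}$ model can be solved with an additional factor $O(\log(2+\sum_e\ell(e)))$, by binary search on $\lambda$.*

## 5. CONCLUSION

We considered the uniform-bound reverse selective center problem under the sum-type Hamming distance on networks of fixed feedback number $f$. Under Hypothesis 2.2, the best time exponent of $\mathrm{RSCP_{o-b}}$ lies between $3f+2$ and $3f+2+4/(3f+6)$. No lower bound with exponent $3f+2+\delta$, for a fixed $\delta>0$, can hold for all $f$. For pure dynamic programs, the exponent lies unconditionally between $3f+2$ and $3f+3$. Algorithm 1 is not such a program, because its matrix searches branch on the costs.

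Closing these gaps for each fixed $f$ remains open. Our algorithms give polynomial bounds for cycles, unicyclic graphs and wheels, three of the classes proposed in [4]. Our lower bounds do not apply to these narrower classes, where faster algorithms may exist.
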